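# A Short Proof of Convexity for the Laplace PAC-Bayes Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds with Laplace priors and posteriors lead to a training objective for linear classifiers. Noy and Crammer proved two convexity theorems for this objective over mean vectors with non-negative training margins. It is convex separately in the normalized mean and in the scale. Once the scale is minimized out, it is convex on a cube of radius about 1.146, and the cube restriction can be dropped if half the squared norm is added. We give short, self-contained proofs of both theorems. The loss is handled by one identity of characteristic functions, and the regularizer by one application of the Cauchy–Schwarz inequality. The argument also shows that no larger cube works for all samples and loss weights.

## 1 Introduction

A PAC-Bayes bound becomes a learning algorithm when it is minimized over a family of posterior distributions [2]. Noy and Crammer [1] took this approach with Laplace distributions in order to obtain classifiers that tolerate noise. Their analysis rests on two results: separate convexity of the objective [1, Theorem 4], and convexity after the scale is optimized [1, Theorem 6]. The second builds on the first, and we prove both.

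The original proof has three parts. The loss is treated by showing that a class of symmetric unimodal densities is closed under convolution, followed by induction on the dimension. The regularizer with a quadratic term is treated by an eigenvalue bound on a $d\times d$ Hessian. The regularizer on a cube is treated by diagonal dominance, which leads to an auxiliary minimization over $d-1$ variables.

We use two observations instead. First, the loss is an average of Gaussian tails, each of which is convex for non-negative margins. Second, Cauchy–Schwarz bounds the curvature of the regularizer from below by a sum of one-dimensional terms, and both claims about the regularizer follow from this one bound. The proofs of the two theorems involve no convolution, induction, matrix, or auxiliary minimization. Beyond calculus and Cauchy–Schwarz, they use only the fact that a characteristic function determines a distribution.

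## 2 Problem Setting

Fix examples $(\boldsymbol x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,m$, and a weight $c>0$. Let $\boldsymbol\xi\in\mathbb R^d$ have independent coordinates with density $\frac12e^{-|z|}$. The prior $P$ is the law of $\sigma_P\boldsymbol\xi$, and the posterior $Q$ is the law of $\boldsymbol\omega=\boldsymbol\mu_Q+\sigma_Q\boldsymbol\xi$, where $\sigma_P,\sigma_Q>0$. As in [1], the variables are

$$\boldsymbol\mu=\boldsymbol\mu_Q/\sigma_Q,\qquad \sigma=\sigma_Q/\sigma_P .$$

Define

$$h(z)=|z|+e^{-|z|}\ \ge 1,\qquad W(\boldsymbol\mu)=\sum_{k=1}^d h(\mu_k)\ \ge d .$$

The function $h$ is twice continuously differentiable, including at the origin, with

$$h'(z)=\operatorname{sign}(z)\left(1-e^{-|z|}\right),\qquad h''(z)=e^{-|z|}. \tag{1}$$

Since $\mathrm E|z+\xi_k|=h(z)$, the divergence is

$$\mathrm{KL}(Q\|P)=-d\log\sigma+\sigma\,\mathrm E\|\boldsymbol\mu+\boldsymbol\xi\|_1-\mathrm E\|\boldsymbol\xi\|_1=\sigma W(\boldsymbol\mu)-d\log(e\sigma).$$

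By the symmetry of $\boldsymbol\xi$, the probability of an error on $(\boldsymbol x,y)$ is

$$\Pr(y\,\boldsymbol\omega\cdot\boldsymbol x<0)=\ell_{\boldsymbol x}(y\,\boldsymbol x\cdot\boldsymbol\mu),\qquad\text{where }\ \ell_{\boldsymbol x}(t)=\Pr(\boldsymbol x\cdot\boldsymbol\xi>t).$$

The objective of [1] is

$$\mathcal F(\boldsymbol\mu,\sigma)=\sigma W(\boldsymbol\mu)-d\log(e\sigma)+cL(\boldsymbol\mu),\qquad L(\boldsymbol\mu)=\sum_{i=1}^m\ell_{\boldsymbol x_i}(y_i\boldsymbol x_i\cdot\boldsymbol\mu). \tag{2}$$

It is considered for $\sigma>0$ and for $\boldsymbol\mu$ in

$$\mathcal K=\{\boldsymbol\mu:\ y_i\boldsymbol x_i\cdot\boldsymbol\mu\ge0,\ i=1,\dots,m\}.$$

This set is an intersection of half-spaces, so it is convex. It contains the origin and, when the data are linearly separable, every separating vector.

For fixed $\boldsymbol\mu$, the minimum of (2) is attained at $\sigma^*(\boldsymbol\mu)=d/W(\boldsymbol\mu)\in(0,1]$. Its value is

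$$\mathcal F^*(\boldsymbol\mu)=d\log W(\boldsymbol\mu)-d\log d+cL(\boldsymbol\mu). \tag{3}$$

## 3 Convexity of the Objective

We state Theorems 4 and 6 of [1] as they are established in Appendices C and F of its supplement, which is the text we worked from. Every conclusion is given here with strict convexity. The proofs are in Appendices A–C below.

**Theorem 1** *For every $\sigma>0$, the function $\mathcal F(\cdot,\sigma)$ is strictly convex on $\mathcal K$. For every $\boldsymbol\mu$, the function $\mathcal F(\boldsymbol\mu,\cdot)$ is strictly convex on $(0,\infty)$.*

The second theorem involves the function

$$g(a)=(2+a)e^{-a}-1,\qquad a\ge0 .$$

Since $g'(a)=-(1+a)e^{-a}$, this function decreases strictly from $1$ towards $-1$. It therefore has a unique zero $a^*$, and $a^*>1$ because $g(1)=3/e-1>0$. Numerically, $a^*\approx1.146$.

**Theorem 2**

1. *The function $\mathcal F^*(\boldsymbol\mu)+\frac12\|\boldsymbol\mu\|_2^2$ is strictly convex on $\mathcal K$.*
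2. *The function $\mathcal F^*$ is strictly convex on $\mathcal K\cap\{\|\boldsymbol\mu\|_\infty\le a^*\}$, and in particular on $\mathcal K\cap\{\|\boldsymbol\mu\|_\infty\le1\}$.*

**Remark 1** In every dimension, $a^*$ is the largest radius valid for all samples and all $c$. Take the single example $(\boldsymbol e_1,+1)$ and $\boldsymbol\mu=(z,\dots,z)$ with $z>0$. Then $\mathcal F^*=d\log h(z)+\frac c2e^{-z}$. By identity (4) below, its second derivative in $z$ is $d\,g(z)/h(z)^2+\frac c2e^{-z}$. For any $z>a^*$, this is negative when $c$ is small enough.

**Remark 2** The proofs use the constraint $\boldsymbol\mu\in\mathcal K$ only to make $L$ convex. If each loss is continued to negative margins by its tangent at zero, as in the linear extension of [1], both theorems hold with $\mathbb R^d$ in place of $\mathcal K$.

Theorem 2 handles the two parameters together by eliminating $\sigma$. For completeness, we also record what holds when $\sigma$ is kept as a variable. The two theorems do not depend on this statement.

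**Proposition 3** *The function $\mathcal F+\frac12\|\boldsymbol\mu\|_2^2$ is jointly strictly convex in $(\boldsymbol\mu,\sigma)$ on $\mathcal K\times(0,1]$. For $\boldsymbol\mu\in\mathcal K$ with $\|\boldsymbol\mu\|_\infty\le a^*$, the function $\mathcal F$ is jointly convex in $(\boldsymbol\mu,\log\sigma)$. In the latter claim, $\log\sigma$ cannot in general be replaced by $\sigma$, even when $\|\boldsymbol\mu\|_\infty\le1$ and $\sigma\le1$.*

## 4 Related Work

The objective, the two convexity theorems, the function $g$ and the constant $a^*$ are due to Noy and Crammer [1]. We know of no later proof of these theorems. Their convolution lemma is a form of Wintner's theorem on symmetric unimodal distributions [7]. One could shorten their argument by quoting that theorem, or the preservation of log-concavity under convolution [8], but this only moves the convolution argument into the reference.

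Both of our tools are known. The representation of a Laplace variable as a Gaussian with random variance is classical [3], and Ding and Blitzstein [4] give short derivations. Eskenazis, Nayar and Tkocz [5] apply such representations to weighted sums. The distributional identity in Appendix B is Proposition 2 of Li and Tkocz [6], who use it for tail bounds; we include its one-line proof. The Cauchy–Schwarz step in Appendix C is a standard way to prove that sums of log-convex functions are log-convex (see [9, Section 3.5] for this fact).

Our contribution is to apply these tools to (2). In particular, $g$ arises in [1] at the end of a diagonal-dominance calculation, whereas here it is identified as $hh''-(h')^2$. This identity lets one inequality prove both parts of Theorem 2. It also explains the constant: $[-a^*,a^*]$ is exactly the interval on which $h$ is log-convex.

## A Proof of Theorem 1

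**Proof:** We need one fact about the loss, which is proved in Appendix B.

**Lemma 4** *For every $\boldsymbol x\ne\boldsymbol 0$, the function $\ell_{\boldsymbol x}$ is strictly convex on $[0,\infty)$.*

On $\mathcal K$ the margins are non-negative linear functions of $\boldsymbol\mu$, and examples with $\boldsymbol x_i=\boldsymbol 0$ contribute nothing to $L$. Hence $L$ is convex on $\mathcal K$. By (1), $h''>0$, so $\sigma W$ is strictly convex in $\boldsymbol\mu$. Finally, $\partial^2\mathcal F/\partial\sigma^2=d/\sigma^2>0$. ■

## B Proof of Lemma 4

**Proof:** Let $E_1,\dots,E_d$ be exponential variables of mean one and let $G$ be a standard Gaussian, all independent. Put $V=\left(2\sum_kx_k^2E_k\right)^{1/2}$, which is positive almost surely. Conditioning on $V$ gives, for every real $s$,

$$\mathrm E\,e^{\mathrm isVG}=\mathrm E\,e^{-s^2\sum_kx_k^2E_k}=\prod_{k=1}^d\frac1{1+s^2x_k^2}=\mathrm E\,e^{\mathrm is\,\boldsymbol x\cdot\boldsymbol\xi}.$$

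The last equality uses $\int\frac12e^{-|z|}e^{\mathrm irz}dz=1/(1+r^2)$. Thus $\boldsymbol x\cdot\boldsymbol\xi$ and $VG$ have the same law. With $\Phi$ the standard Gaussian distribution function, it follows that

$$\ell_{\boldsymbol x}(t)=\mathrm E\,\Phi(-t/V).$$

For each $v>0$, the derivative of $t\mapsto\Phi(-t/v)$ is $-e^{-t^2/(2v^2)}/(v\sqrt{2\pi})$, which is strictly increasing on $[0,\infty)$. On this half-line $\ell_{\boldsymbol x}$ is therefore an average of strictly convex functions, and so is strictly convex. ■

## C Proof of Theorem 2

**Proof:** Since $L$ is convex on $\mathcal K$, by (3) it suffices to prove both claims for $d\log W$ in place of $\mathcal F^*$. From (1),

$$h(z)h''(z)-h'(z)^2=\left(|z|+e^{-|z|}\right)e^{-|z|}-\left(1-e^{-|z|}\right)^2=g(|z|). \tag{4}$$

Let $\boldsymbol\mu$ move along a segment with constant velocity $\boldsymbol u\ne\boldsymbol 0$, and let dots denote derivatives along the segment. Write $h_k,h_k',h_k''$ for the values of $h,h',h''$ at $\mu_k$. Then $\ddot W=\sum_kh_k''u_k^2$, and by Cauchy–Schwarz,

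$$\dot W^2=\Big(\sum_kh_k'u_k\Big)^2\le W\sum_k\frac{(h_k')^2}{h_k}\,u_k^2 .$$

By (4), the second derivative of $d\log W$ along the segment therefore satisfies

$$\frac dW\left(\ddot W-\frac{\dot W^2}{W}\right)\ \ge\ \sum_{k=1}^d\frac{d}{Wh_k}\;g(|\mu_k|)\,u_k^2 . \tag{5}$$

Each coefficient $d/(Wh_k)$ lies in $(0,1]$, because $W\ge d$ and $h_k\ge1$.

For the first claim, $g>-1$ shows that the right side of (5) is greater than $-\|\boldsymbol u\|_2^2$. The term $\frac12\|\boldsymbol\mu\|_2^2$ adds $\|\boldsymbol u\|_2^2$ to the second derivative, which makes it positive.

For the second claim, let the segment lie in $[-a^*,a^*]^d$. At interior points of the segment, every coordinate with $u_k\ne0$ satisfies $|\mu_k|<a^*$, and hence $g(|\mu_k|)>0$. The right side of (5) is then positive. ■

## D Proof of Proposition 3

**Proof:** Apart from the convex term $cL$, the objective is the sum over $k$ of the functions $\sigma h(z)-\log(e\sigma)$ at $z=\mu_k$. For the first two claims it suffices to examine one summand.

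After $z^2/2$ is added, its Hessian in $(z,\sigma)$ is

$$\begin{pmatrix}1+\sigma h''&h'\\ h'&\sigma^{-2}\end{pmatrix}.$$

For $\sigma\le1$ both diagonal entries are at least $1$, while $|h'|<1$. The matrix is therefore positive definite, which gives the first claim.

Without the quadratic term, the Hessian in $(z,\log\sigma)$ is

$$\sigma\begin{pmatrix}h''&h'\\ h'&h\end{pmatrix}.$$

Its diagonal is positive. By (4), its determinant is $\sigma^2g(|z|)$, which is non-negative for $|z|\le a^*$. This gives the second claim.

For the last claim, take $d=m=1$, $x_1=y_1=1$ and $c=1/10$. For $\mu\ge0$ we have $\mathcal F=\sigma h(\mu)-\log(e\sigma)+e^{-\mu}/20$. At $(\mu,\sigma)=(1,1)$, the determinant of its Hessian in $(\mu,\sigma)$ is

$$1.05\,e^{-1}-(1-e^{-1})^2<0.387-0.399<0 .$$

By continuity, it is also negative at nearby points of $(0,1)^2$, so $\mathcal F$ is not convex on that square. ■
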